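# Regression versus Duality for Optimal Switching: A Curse of Regimes and Its Removal by Martingale Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon optimal switching with $N$ intervention dates and $J$ regimes, solved from independent sample paths, and ask whether a good approximation space makes the problem tractable. For value functions the answer is no. Suppose that all switching costs equal one, that the payoffs are bounded and observed in every regime, and that $p$ known bounded functions span all value and continuation functions exactly, with bounded coefficients. Polynomially many paths then determine a near-optimal strategy. Nevertheless, for every sufficiently large fixed even $J$, any method that uses the paths only through approximate averages has complexity at least $p^{J^{1/21}}$, already for $N=O(\log p)$. Backward least squares attains $p^{J^3}$ in this range. For unrestricted algorithms and growing $J$, even quasi-polynomial time is impossible unless learning with errors can be solved in quasi-polynomial time. For dual martingales the answer is yes. We give a convex dual loss whose excess is equivalent, up to a factor $O(NJ)$, to the distance from the Doob martingales and continuation values. Minimizing it over linear classes gives upper bounds, hedges and a switching strategy in polynomial time.

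## 1. Introduction

In an optimal switching problem, a controller moves between finitely many regimes in a random environment and pays for each move. Typical examples are the operation of a mine [7] and the scheduling of a power plant [9]. The environment may be high-dimensional, but the controlled part of the state takes only $J$ values.

The standard numerical methods are value-based. They draw paths of the environment and fit continuation values backward in time. This idea comes from optimal stopping [21, 29], and it has been applied to switching with global bases [9], local bases [1], nonparametric estimators [2] and neural networks [4]. The main difficulty is usually taken to be the choice of the approximation space. For stopping this view is justified, because $L^2$ errors in the backward recursion only add up [29].

A second family of methods rests on martingale duality [27, 17, 8]. Ye and Wong [33] recently developed a computable dual for switching and extended their DeepMartingale solver [32] to it. Following the value-function results of [16], they proved that networks of size polynomial in the dimension and the inverse accuracy approximate both the value functions and the dual martingales. These are existence statements. They leave open whether either kind of approximation leads to an efficient algorithm, and whether learning martingales has any provable advantage over learning values. We answer both questions for linear approximation spaces.

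To our knowledge, no earlier lower bound applies to this setting. Glasserman and Yu [13] analyze a particular estimator with unbounded polynomial bases. The lower bounds for offline reinforcement learning in [30, 12] are statistical, and Proposition 2.3 shows that switching has no such obstruction. The cryptographic bound of [15] concerns exploration, which is absent here. The closest result is that of Kane, Liu, Lovett and Mahajan [19], who prove computational hardness when both optimal value functions are linear in known features. Their problems have exponentially many controlled states. Our bounds concern problems in which all controlled states can be listed and all their payoffs are seen on every path.

**The contributions of this paper are as follows.**

(i) We prove a *curse of regimes*. Even with unit switching costs and an exact basis of size $p$, the complexity of methods based on averages is $p^{J^{\Theta(1)}}$ at logarithmic horizons (Theorem 3.3). The bound is unconditional and holds for a fixed number of regimes.

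(ii) We show that no algorithm working from independent paths solves these problems in quasi-polynomial time, unless learning with errors has a quasi-polynomial algorithm (Theorem 3.4).

(iii) We show that a basis for the martingale increments removes the curse. A convex modification of the DeepMartingale loss satisfies an oracle inequality with constant $O(NJ)$ and can be minimized in polynomial time (Theorems 4.2 and 4.3).

Section 2 states the problem and a reformulation used in the lower bounds. Section 3 constructs the hard problems and states the lower bounds. Section 4 treats the dual solver. Proofs are in Appendix A.

### 1.1. Notations

Dates are indexed by $n=0,\dots,N$, and regimes by $i,j\in\mathcal J=\{1,\dots,J\}$. The information at date $n$ is $\mathcal F_n$, and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. The field with $q$ elements is $\mathbb F_q$. For an array $x=(x_n^j)_{n<N,\,j\in\mathcal J}$ of random variables, we put
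$$\|x\|:=\sum_{n<N}\mathbb E\max_j|x_n^j|.$$
A bound is quasi-polynomial in $x$ if it has the form $\exp((\log x)^{O(1)})$.

## 2. Problem formulation and reformulation

### 2.1. Optimal switching problem

We use the regime-decision form of [33]. Let $F_n^j$ be the $\mathcal F_{n+1}$-measurable payoff earned in regime $j$ between dates $n$ and $n+1$. Any terminal payoff is included in $F_{N-1}^j$. The switching costs $l_{ij}$ are adapted and satisfy $l_{ii}=0$; we suppress their date. A strategy is an adapted $\mathcal J$-valued sequence $d$, with $d_{-1}=i_0$ given. Its reward is
$$\mathcal R(d):=\mathbb E\sum_{n<N}\big(F_n^{d_n}-l_{d_{n-1}d_n}\big).$$
The values and continuation values satisfy
$$Y_N^i=0,\qquad C_n^j=\mathbb E_n[F_n^j+Y_{n+1}^j],\qquad Y_n^i=\max_j\,(C_n^j-l_{ij}),\tag{2.1}$$
and $v:=\sup_d\mathcal R(d)=\mathbb E Y_0^{i_0}$.

For an adapted array $\widetilde C$, the *greedy strategy* $d^{\widetilde C}$ chooses the first maximizer of $\widetilde C_n^j-l_{d_{n-1}j}$. Telescoping (2.1) along $d=d^{\widetilde C}$ gives
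$$v-\mathcal R(d)=\sum_{n<N}\mathbb E\big[Y_n^{d_{n-1}}-C_n^{d_n}+l_{d_{n-1}d_n}\big]\le 2\|\widetilde C-C\|.\tag{2.2}$$

### 2.2. Exact bases and solvers

**Definition 2.1 (Exact basis).** The class $\mathcal S(N,J,p)$ consists of switching problems, each equipped with $\mathcal F_n$-measurable vectors $\phi_n\in[0,1]^p$, such that

(i) $l_{ij}=1$ for $i\ne j$, and $|F_n^j|\le3$;

(ii) every $Y_n^j$ and every $C_n^j$ equals $\theta\cdot\phi_n$ almost surely, for some $\theta\in[-10,10]^p$.

Unit costs satisfy the strict triangular condition of [33]. A *path* consists of all observations that generate the filtration, together with all $F_n^j$ and $\phi_n$.

**Definition 2.2 (Solvers).** The *value task* is to find $v$ within $1/10$. The *strategy task* is to find $d$ with $\mathcal R(d)\ge v-1/10$. A solver must succeed with probability at least $2/3$ on every problem in $\mathcal S(N,J,p)$.

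(i) A *path solver* with running time $\mathsf T$ receives independent paths. A strategy that it returns must be executable in time $\mathsf T$ per path.

(ii) An *averaging solver* of complexity $\mathsf T$ adaptively chooses at most $\mathsf T$ functions $h$ from paths to $[-1,1]$. For each one it receives an arbitrary number within $1/\mathsf T$ of $\mathbb Eh$. Its computation is unrestricted.

Part (ii) is the statistical query model [20]. It is the usual abstraction of methods driven by Monte Carlo averages, such as least-squares regression or gradient training of a network. Our lower bounds hold for each task separately, and our upper bounds hold for both.

**Proposition 2.3 (Few paths suffice).** With unrestricted computation, both tasks can be solved on $\mathcal S(N,J,p)$ from $O(N^3Jp\log(2NJp))$ paths.

### 2.3. Routing reformulation

A *routing problem* has stages $\ell=0,\dots,\mathsf N-1$, a filtration $(\mathcal G_\ell)$, and labels $\alpha\in\{1,\dots,H\}$. One label, $\dagger$, means that the controller has quit. At stage $\ell$ the controller moves from $\alpha$ to a label $\alpha'$ in a $\mathcal G_\ell$-measurable set $A_\ell(\alpha)$, and receives a $\mathcal G_{\ell+1}$-measurable reward $R_\ell(\alpha')$. We require $\dagger\in A_\ell(\alpha)$, $A_\ell(\dagger)=\{\dagger\}$ and $R_\ell(\dagger)=0$. The values are
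$$\mathsf Y_{\mathsf N}=0,\quad \mathsf C_\ell(\alpha')=\mathbb E[R_\ell(\alpha')+\mathsf Y_{\ell+1}(\alpha')\mid\mathcal G_\ell],\quad \mathsf Y_\ell(\alpha)=\max_{\alpha'\in A_\ell(\alpha)}\mathsf C_\ell(\alpha')\ge0 .$$

**Theorem 2.4 (Routing by unit costs).** Suppose that $|R_\ell|\le1$ and $|\mathsf C_\ell|\le1/4$, and let $\alpha_0\neq\dagger$. There is a switching problem satisfying Definition 2.1(i) with
$$J=2H,\qquad N=\mathsf N(H+1),\qquad v=\mathbb E\,\mathsf Y_0(\alpha_0).$$
Its payoffs are explicit functions of the move sets and rewards. Stage $\ell$ corresponds to $H+1$ dates with information $\mathcal G_\ell$. At these dates, each $Y_n^j$ and each $C_n^j$ is the sum of

- a constant in $[-3,3]$;
- at most one term $\mathsf Y_\ell(\alpha)$ or $\mathsf C_\ell(\alpha)$;
- at most one term $\frac12 1_{\{\alpha'\in A_\ell(\alpha)\}}$.

## 3. Lower bounds for value-based solvers

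We construct a routing problem in which the label carries a *claim* about some hidden keys. A true claim has a positive value, the stake, and a false claim has value zero. The problem runs in cycles. In each cycle a controller who knows the keys makes a small profit on a bet that looks fair to a learner. The stake therefore grows geometrically backward in time, starting from an exponentially small terminal value.

Two things have to be arranged. The bet must leave no trace outside a small known basis. Also, the statements made by the controller must be compressed into one short claim, at a loss smaller than the profit.

The compression uses the sum-check method [22] and the merging of two claims along a line [14]. Paying for truthful statements follows rational proofs [3]. Exponentially small terminal rewards appear in [31, 19], and the use of a periodic function of an integer inner product follows [18].

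### 3.1. Construction

**Parameters.** Fix integers $k,D\ge1$ and $m\ge2$, an even $Q\ge2$, and a number of cycles $L\le m^D$. Put
$$K:=kQ,\qquad \gamma:=\frac1{2kK^4},$$
and let $q$ be the least power of two with $q\ge8D/\gamma$. Define
$$\Lambda:=(1+\gamma)(1-1/q)^{2D}\ge1+\gamma/2,\qquad \delta_c:=\tfrac14\Lambda^{-c}.\tag{3.1}$$
In particular $\Lambda^{2/\gamma}\ge2$.

**Keys.** The keys $s_1,\dots,s_L$ are $D$-linear forms on $\mathbb F_q^m$ with coefficients in $\mathbb F_2$. They are fixed parameters of the model. Enumerate the $D$-tuples of unit vectors as $\pi_1,\dots,\pi_{m^D}$. Let $\mu_c$ be the $D$-linear monomial with $\mu_c(\pi_{c'})=1_{\{c=c'\}}$. Define the $2D$-linear forms
$$P_c(x,\rho):=\sum_{c'\le c}s_{c'}(x)\mu_{c'}(\rho),\qquad x,\rho\in(\mathbb F_q^m)^D .$$
Then $P_0=0$ and
$$P_c(x,\pi_c)=s_c(x),\qquad P_c(x,\rho)=P_{c-1}(x,\rho)+\mu_c(\rho)P_c(x,\pi_c).\tag{3.2}$$

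**Random inputs.** Each cycle uses fresh independent copies of the following variables, whose laws do not depend on the keys:

- a challenge $Z=(Z_1,\dots,Z_k)$, where $Z_i=(x_i,w_i)\in(\mathbb F_2^m)^D\times\{0,\dots,Q-1\}$;
- a noise $e\in\{0,\dots,Q/2-1\}$;
- a uniformly random $\mathbb F_2$-linear map $\lambda:\mathbb F_q\to\mathbb F_2$;
- a uniform audit index $I\in\{1,\dots,k\}$;
- uniform $\zeta_1,\dots,\zeta_{2D}\in\mathbb F_q$.

The laws of $Z$ and $e$ are chosen later. In cycle $c$, we regard $s_c(x_i)\in\{0,1\}$ as an integer and put
$$\Sigma_i:=\sum_{i'\ge i}w_{i'}s_c(x_{i'}),\qquad \Sigma:=\Sigma_1\in[0,K].$$

**One cycle.** Cycle $c$ starts with an observed point $r\in(\mathbb F_q^m)^{2D}$ and a label carrying a claim $a\in\mathbb F_q$ for the value $P_{c-1}(r)$. Initially $r=0$ and $a=0$. Put
$$u:=1_{\{a=P_{c-1}(r)\}},\qquad \beta_h:=\delta_c(1-1/q)^{2D-h},\qquad\beta:=\beta_0 ,$$
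so that $(1+\gamma)\beta=\delta_{c-1}$. The signal of the cycle is
$$y:=\Sigma+e+\tfrac Q2\lambda(P_{c-1}(r))\pmod Q.\tag{3.3}$$
Let $\operatorname{sq}(w)=1$ if $w \bmod Q<Q/2$, and $\operatorname{sq}(w)=-1$ otherwise. Below, quitting is always allowed, unspecified rewards are zero, and intervals consist of integers.

1. *Forecast.* The challenge $Z$ is revealed. The controller chooses $z_0\in[0,K]$ and moves to $(a,z_0)$. Then $y$ and $\lambda$ are revealed, and the reward is $\gamma\beta G$, where
$$G:=\operatorname{sq}\big(y-z_0-\tfrac Q2\lambda(a)\big).$$

2. *Correction.* The controller chooses a counter $z\in[0,K]$, moves to $(a,z_0,z)$, and pays
$$\gamma\beta\,\big(2(z-z_0)^2-1+G\big)_+ .$$

3. *Disclosure, stages $i=1,\dots,k$.* The destination labels are the triples $(a,z',b)$ with $z'\in[-iQ,K]$ and $b\in\{0,1\}$. If $I<i$, the label is unchanged. If $I\ge i$, a controller with claim $a$ and counter $z$ chooses $b$ and moves to $(a,z',b)$ with $z'=z-bw_i$. If $I=i=k$, the controller also pays $\beta z'^2/K^2$. After stage $i$ it is revealed whether $I=i$.

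4. *Merging, stages $h=1,\dots,2D$.* The label now carries two claims: $a$ for $P_{c-1}(r)$, and $b$ for $P_c(r')$, where $r':=(x_I,\pi_c)$. At stage $h$ the controller chooses $g,g'\in\mathbb F_q$, moves to $(a,b,g,g')$, and pays $\beta_h/q$. Then $\zeta=\zeta_h$ is revealed. The $h$-th blocks of both points are replaced by $(1-\zeta)r^h+\zeta r'^h$, and the label is read as the pair of claims
$$a+\zeta g,\qquad b+(\zeta-1)g'.$$
After stage $D$, the points have the form $(x,\rho)$ and $(x,\pi_c)$. At that moment we add $\mu_c(\rho)$ times the second claim to the first, and from then on the first claim refers to $P_c(r)$. After stage $2D$ the points coincide. If the two claims agree, their common value is the claim for the next cycle. Otherwise the only available move is to quit.

**Final stage.** After cycle $L$, the controller may keep the claim. Then, with probability $\Lambda^{-L}$, the value $P_L(r)$ is announced and a true claim is paid $1/4$.

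Every stage has at most $q^4$ destination labels besides $\dagger$. Hence any $H\ge q^4+1$ will do, with unused labels behaving like $\dagger$.

This defines the *planted model*. In the *null model*, every $y$ is independent and uniform, and the final announcement never occurs. Move sets and rewards are the same known functions of the observations in both models. Only the law of the observations depends on the keys.

### 3.2. Values and exact basis

**Proposition 3.1 (Growth of the stake).** In the planted model, at the forecast stage of cycle $c$,
$$\mathsf C(a,z_0)=u\beta\big(1+\gamma-2\gamma(\Sigma-z_0)^2\big),\qquad \mathsf Y(a)=u\,\delta_{c-1}.\tag{3.4}$$
In the null model $\mathsf Y\equiv0$. In both models $|\mathsf C_\ell|\le1/4$ at all stages.

The reward $\gamma\beta G$ oscillates with $\Sigma$. This oscillation does not appear in (3.4), because the optimal correction fee cancels it.

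Let $S$ record the two current points, the latest values of $\zeta$, $\lambda$ and $y$, and the audit index if it has been revealed. Undefined entries take a default value. Let $\phi_n$ list the indicators of all possible values of $(S,Z_i,Z_{i'})$, for all $1\le i,i'\le k$, where $Z$ is the latest challenge. This basis does not depend on the keys.

**Proposition 3.2 (Exact basis).** Apply Theorem 2.4 to the construction. After padding the basis with zero functions, both models belong to $\mathcal S(N,J,p)$ for every choice of keys, where
$$J=2H,\qquad N=\big(L(k+2D+2)+1\big)(H+1),\qquad p=q^{8mD}.$$
The value is $v=1/4$ in the planted model and $v=0$ in the null model.

### 3.3. The curse of regimes

We can now state the main results.

**Theorem 3.3 (Fixed number of regimes).** For every sufficiently large even $J$, there are infinitely many $p$, each with a horizon $N\le J^2\log_2p$, such that

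(i) every averaging solver for $\mathcal S(N,J,p)$ has complexity at least $p^{J^{1/21}}$;

(ii) backward least squares is an averaging solver of complexity at most $p^{J^3}$.

For arbitrary algorithms we use learning with errors (LWE) [25]. Let $Q\le\kappa^{O(1)}$ be a power of two, and let $\chi$ be an efficiently samplable law on $\{0,\dots,Q/2-1\}$. For a fixed uniformly drawn $\mathbf s\in\mathbb Z_Q^\kappa$, the problem is to distinguish independent samples
$$(\mathbf a,\ \langle\mathbf a,\mathbf s\rangle+e \bmod Q),\qquad \mathbf a\text{ uniform in }\mathbb Z_Q^\kappa,\quad e\sim\chi,$$
from uniform samples. The usual discrete Gaussian noise has this form after a shift and a negligible truncation. For suitable such parameters, LWE is as hard as worst-case lattice problems under quantum reductions [25, 24].

**Theorem 3.4 (Arbitrary algorithms).** For all large $\kappa$, there are $N,J\le\kappa^{O(1)}$ and $p\le\kappa^{O(\log\kappa)}$ with the following property. A path solver for $\mathcal S(N,J,p)$ with running time $\mathsf T\le2^{\kappa/2}$ yields an LWE distinguisher with running time $\operatorname{poly}(\mathsf T,p)$ and advantage $\kappa^{-O(1)}$. Hence no path solver runs in time quasi-polynomial in $NJp$, unless LWE can be distinguished in quasi-polynomial time.

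**Remark 3.5 (Scope).** The effect needs more than two regimes. For $J=2$, the difference $Y_n^1-Y_n^2$ is the truncation of $C_n^1-C_n^2$ to $[-1,1]$, so its $L^2$ errors only add up under backward projection. We have not optimized the constants, and the threshold for $J$ in Theorem 3.3 is very large. We do not know whether each fixed $J$ admits a path solver that is polynomial in both $p$ and $N$.

## 4. Convex dual solver

We return to general integrable payoffs and adapted costs. Let $\xi=(\xi_n^j)$ be integrable martingale increments: $\xi_n^j$ is $\mathcal F_{n+1}$-measurable and $\mathbb E_n\xi_n^j=0$. The dual recursion of [33] is
$$U_N^i=0,\qquad W_n^j=F_n^j-\xi_n^j+U_{n+1}^j,\qquad U_n^i=\max_j\,(W_n^j-l_{ij}).\tag{4.1}$$
The Doob increments are $\bar\xi_n^j:=F_n^j+Y_{n+1}^j-C_n^j$. The next lemma collects the facts from [33] that we need.

**Lemma 4.1 (Duality).** We have $\mathbb E_nW_n^j\ge C_n^j$ and $\mathbb E_nU_n^i\ge Y_n^i$. Moreover,
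$$\max_i|U_n^i-Y_n^i|\le\max_j|W_n^j-C_n^j|\le\sum_{n'\ge n}\max_j|\xi_{n'}^j-\bar\xi_{n'}^j| .$$

### 4.1. A loss that identifies the solution

Minimizing the upper bound over a linear class is a convex problem [10]. Its minimizer, however, need not be the Doob martingale [28, 5], and it does not by itself provide an admissible strategy. We therefore add an adapted array $\widetilde C$ and define
$$\mathcal L(\widetilde C,\xi):=\sum_{n<N}\sum_j\mathbb E\big[\widetilde C_n^j+2(W_n^j-\widetilde C_n^j)_+\big],\qquad \mathcal E:=\mathcal L(\widetilde C,\xi)-\mathcal L(C,\bar\xi).$$
Each summand has the form of the Rockafellar–Uryasev functional [26]. A related penalty is used in smoothed linear programming [11].

**Theorem 4.2 (Two-sided stability).** The loss $\mathcal L$ is jointly convex, and
$$\max\big\{\|\widetilde C-C\|,\ \tfrac14\|\xi-\bar\xi\|\big\}\le\mathcal E\le J\|\widetilde C-C\|+2NJ\|\xi-\bar\xi\| .$$
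For every initial regime $i_0$,
$$\mathcal R(d^{\widetilde C})\le v\le\mathbb EU_0^{i_0}\le\mathcal R(d^{\widetilde C})+4\mathcal E .$$

### 4.2. Training and complexity

Let $\phi_n\in\mathbb R^p$ be adapted, and let $\psi_n\in\mathbb R^p$ be martingale increments. In a Brownian model, the coordinates of $\psi_n$ can be the stochastic integrals of the last hidden layer of a fixed DeepMartingale network. Assume that all coordinates of $\phi_n$ and $\psi_n$ have second moment at most $B^2$. Parametrize
$$\widetilde C_n^j=\theta_n^j\cdot\phi_n,\qquad \xi_n^j=\vartheta_n^j\cdot\psi_n,\qquad \theta_n^j,\vartheta_n^j\in[-B,B]^p .$$
Let $\epsilon_C$ and $\epsilon_\xi$ be the minima of $\|\widetilde C-C\|$ and $\|\xi-\bar\xi\|$ over this family. We use averaged projected stochastic subgradient descent, with $M$ steps and one fresh path per step. Each step costs $O(NJ(J+p))$ operations.

**Theorem 4.3 (Oracle inequality).** Put $\Delta:=4B^2N^2J^{3/2}p/\sqrt M$.

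(i) Applied to the loss $\mathbb EU_0^{i_0}$, the method returns an upper bound whose expected excess over $v$ is at most $\epsilon_\xi+\Delta$. No value basis is used.

(ii) Applied to $\mathcal L$, it returns $(\widetilde C,\xi)$ whose expected excess loss is at most $J\epsilon_C+2NJ\epsilon_\xi+\Delta$.

By Theorem 4.2, part (ii) controls the duality gap, the loss of the strategy, and the error of the hedging martingales.

**Corollary 4.4 (Removal of the curse).** Both tasks on $\mathcal S(N,J,p)$ can be solved with $\operatorname{poly}(N,J,p)$ operations if either

(i) each path also contains the conditional means $\mathbb E_n[(F_n,\phi_{n+1})]$, or

(ii) one step of a path can be resampled conditionally on its past.

Hence the problems of Section 3 are hard with an exact basis for the values, and easy once that basis is centered into a basis for the martingales. In particular, the restriction to independent paths in Theorem 3.4 is necessary.

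## Appendix A. Proofs

### A.1. Proof of results in Section 2

**Proof of Proposition 2.3.** Consider the greedy strategies for $\widetilde C_n^j=\theta_n^j\cdot\phi_n$, with $\theta\in\mathbb R^{NJp}$. One of them is optimal. On a single path, the decisions are determined by the signs of at most $NJ^3$ affine functions of $\theta$. An arrangement of $a$ hyperplanes in $\mathbb R^b$ has at most $(2a+1)^b$ faces. So on $M$ paths there are at most $\Gamma:=(2MNJ^3+1)^{NJp}$ distinct vectors of total payoffs.

Total payoffs are bounded by $4N$. By symmetrization and the sub-Gaussian maximal inequality, the expected largest deviation of the empirical reward from $\mathcal R$ is at most $8N\sqrt{2\log(2\Gamma)/M}$. For the stated $M$, this deviation is below $1/20$ with probability at least $2/3$. Return an empirical maximizer and its empirical reward. ∎

**Proof of Theorem 2.4.**

*Step 1: the switching problem.* The regimes are $\{1,\dots,H\}\times\{0,1\}$. The dates are the pairs $n=(\ell,h)$, $0\le h\le H$, in lexicographic order, with $\mathcal F_n=\mathcal G_\ell$ and $\mathcal F_N=\mathcal G_{\mathsf N}$. During stage $\ell$ write $\alpha^-:=(\alpha,\ell\bmod2)$ and $\alpha^+:=(\alpha,(\ell+1)\bmod 2)$. Start in $\alpha_0^-$.

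- At $h=0$ there is no *source*, the only *target* is $\dagger^-$, and all $\alpha^+$ are *closed*.
- At $h\ge1$ the source is $h^-$, the targets are the $\alpha^+$ with $\alpha\in A_\ell(h)$, and the $\alpha^-$ with $\alpha\le h$ are closed.

All other regimes are *open*. Thus targets are open and the source is closed.

Let $\Pi_n$ equal $1/2$ at the source, $-1/2$ at the targets, and $0$ elsewhere, with $\Pi_N=0$. Let $\widehat F_n^j$ equal $-2$ if $j$ is closed, $R_\ell(\alpha)$ if $h=H$ and $j=\alpha^+$, and $0$ otherwise. Define
$$F_n^j:=\widehat F_n^j+\Pi_{n+1}(j)-\Pi_n(j)\in[-3,3].$$
Then $\widehat Y:=Y+\Pi$ and $\widehat C:=C+\Pi$ solve (2.1) with payoffs $\widehat F$ and costs $1+\Pi_n(j)-\Pi_n(i)$ for $i\ne j$. A switch from the source to a target costs $0$, and every other switch costs at least $1/2$. From a regime with $\Pi_n=0$, a switch to a target costs $1/2$, and any other switch costs at least $1$.

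*Step 2: its values.* With the convention $\mathsf Y_\ell(0):=0$, we claim that at date $n=(\ell,h)$,
$$\widehat Y_n^j=\begin{cases}\mathsf Y_\ell(\alpha),& j=\alpha^-\text{ is open or is the source},\\ \mathsf C_\ell(\alpha),& j=\alpha^+\text{ is open},\\ \mathsf Y_\ell(h)-1/2,& j\text{ is closed and is not the source}.\end{cases}\tag{A.1}$$
We use backward induction.

If $h<H$, no information arrives, so $\widehat C_n^j=\widehat F_n^j+\widehat Y_{n+1}^j$. If $h=H$, the two copies of the label set exchange roles at the next date. Then $\widehat C_n^{\alpha^+}=\mathsf C_\ell(\alpha)$, while $\widehat C_n^{\alpha^-}$ equals $-5/2$, or $-2$ in the last stage. In both cases, $\widehat C_n^j$ equals the right side of (A.1) for open $j$, and so lies in $[-1/4,1/4]$. For closed $j$ it is at most $-7/4$.

Therefore staying is optimal in an open regime. At the source, the best target gives $\mathsf Y_\ell(h)\ge0$, and every other choice gives at most $-1/4$. In any other closed regime, the best target gives $\mathsf Y_\ell(h)-1/2\ge-1/2$, and every other choice gives at most $-3/4$. This proves (A.1).

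Subtracting $\Pi_n$ gives the stated form of $Y$ and $C$. Since $\Pi_0(\alpha_0^-)=0$, we have $v=\mathbb E\,\mathsf Y_0(\alpha_0)$. ∎

### A.2. Proof of results in Section 3

**Proof of Proposition 3.1.** We begin with the planted model. At the final stage a true claim is worth $\delta_L$ and a false claim is worth $0$. Assume that after cycle $c$ these values are $\delta_c$ and $0$. We go backward through cycle $c$.

*Step 1: merging.* We show that after stage $h$ the value is $\beta_h$ if both claims are true, and $0$ otherwise. This holds for $h=2D$. By (3.2), the conversion after stage $D$ does not change whether both claims are true.

At stage $h$, multilinearity makes the correct value of each new claim an affine function of $\zeta$. The first function equals the correct old value at $\zeta=0$, and the second does so at $\zeta=1$. Let $\nu$ be the number of $\zeta\in\mathbb F_q$ for which both new claims are true. Then
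$$\mathsf C(a,b,g,g')=\beta_h(\nu-1)/q.\tag{A.2}$$
If both old claims are true and $g,g'$ are the correct slopes, then $\nu=q$. Otherwise two distinct affine functions must agree, so $\nu\le1$. Since quitting gives $0$, the value before stage $h$ is $\beta_h(1-1/q)=\beta_{h-1}$ if both claims are true, and $0$ otherwise.

*Step 2: disclosure.* At stage $i$, on $\{I<i\}$, Step 1 and (3.2) give
$$\mathsf Y=\mathsf C=u\beta1_{\{b=s_c(x_I)\}}.\tag{A.3}$$
On $\{I\ge i\}$ we claim that a label with counter $z\in[-(i-1)Q,K]$ has value
$$\mathsf Y=u\beta\Big(1-\frac{(z-\Sigma_i)^2}{(k-i+1)K^2}\Big).\tag{A.4}$$
The conditional probability of $I=i$ is $1/(k-i+1)$. For $i<k$, formulas (A.3) and (A.4) at stage $i+1$ therefore give
$$\mathsf C(a,z',b)=u\beta\Big(1-\frac{1_{\{b\ne s_c(x_i)\}}+(z'-\Sigma_{i+1})^2/K^2}{k-i+1}\Big).\tag{A.5}$$
For $i=k$ we have directly
$$\mathsf C(a,z',b)=u\beta1_{\{b=s_c(x_k)\}}-\beta z'^2/K^2,\tag{A.6}$$
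which agrees with (A.5) when $u=1$.

If $u=0$, quitting is optimal. Let $u=1$. The truthful bit gives $z'-\Sigma_{i+1}=z-\Sigma_i$. We have $|z-\Sigma_i|\le K$, because $0\le\Sigma_i\le(k-i+1)Q$. So the numerator in (A.5) is at most $1$ for the truthful bit, and at least $1$ for the other bit. The truthful bit is therefore optimal, and it is no worse than quitting. This proves (A.4).

*Step 3: correction.* By (A.4) with $i=1$,
$$\mathsf C(a,z_0,z)=u\beta\Big(1-\frac{(z-\Sigma)^2}{kK^2}\Big)-\gamma\beta\big(2(z-z_0)^2-1+G\big)_+ .\tag{A.7}$$
The fee lies between $0$ and $2\gamma\beta K^2=\beta/(kK^2)$. Hence $z=\Sigma$ is optimal if $u=1$, and quitting is optimal if $u=0$.

Since $\operatorname{sq}(w+Q/2)=-\operatorname{sq}(w)$, formula (3.3) gives
$$G=(-1)^{\lambda(P_{c-1}(r)-a)}\operatorname{sq}(\Sigma-z_0+e).\tag{A.8}$$
If $u=1$ and $z_0=\Sigma$, then $G=\operatorname{sq}(e)=1$. If $z_0\neq\Sigma$, then $2(\Sigma-z_0)^2\ge2$. So when $u=1$, the positive part in (A.7) can be dropped at $z=\Sigma$. We obtain
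$$\mathsf Y(a,z_0)=u\beta\big(1+\gamma-2\gamma(\Sigma-z_0)^2-\gamma G\big).\tag{A.9}$$

*Step 4: forecast.* If $u=1$, the reward $\gamma\beta G$ cancels the last term of (A.9). If $u=0$, the sign in (A.8) is uniform and independent of $e$ and the past, so the reward has conditional mean zero. This gives the formula for $\mathsf C$ in (3.4). Its maximum is $u\beta(1+\gamma)=u\delta_{c-1}$, which closes the induction. All the displayed continuation values lie in $[-1/4,1/4]$.

*Step 5: the null model.* Here $G$ has conditional mean zero at the forecast stage, for every label. All other rewards are fees between $0$ and $1/4$. By backward induction $\mathsf Y\equiv0$, and each $\mathsf C$ is zero or minus a fee. ∎

**Proof of Proposition 3.2.** The variable $S$ takes at most $q^{4mD+2}Q(k+1)$ values. Since $(k+1)k^2Q^3\le q$ and $q\ge4$, the number of indicators is at most
$$q^{4mD+2}Q(k+1)\cdot k^2(2^{mD}Q)^2\le q^{5mD+3}\le q^{8mD}.$$
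Their span contains every sum of functions of $(S,Z_i,Z_{i'})$.

Fix the keys and a label. Then $u$, $G$, $\nu$, the truth of the claims during merging, and all fees are functions of $S$. The indicator of a permitted move is a function of $(S,Z_i)$ for a single $i$. The expression (A.3) is a sum over $i$ of functions of $(S,Z_i)$.

By (3.4) and (A.2)–(A.9), the only other terms in $\mathsf Y$ and $\mathsf C$ have the form $\eta(S)(z-\Sigma_i)^2$, where $z$ is part of the label, $|z|\le K$ and $|\eta|\le1/(4K^2)$. Expanding the square gives functions of $(S,Z_i,Z_{i'})$ whose supremum norms sum to at most $1$. The non-quadratic terms contribute at most $1$ to any coefficient, and Theorem 2.4 adds at most $7/2$. All coefficients therefore lie in $[-10,10]$. The same holds in the null model, by Step 5 above.

The initial claim is true. So $v=\delta_0=1/4$ in the planted model, and $v=0$ in the null model. ∎

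**Intermediate models.** Both lower bounds use the following interpolation. Draw the keys independently and uniformly. Let $\mathbb P^{(c)}$ be the law of a path when cycles $1,\dots,c$ use (3.3), later cycles use uniform signals, and there is no final announcement. Then $\mathbb P^{(0)}$ is the null law, and $\mathbb P^{(L)}$ is within total variation $\Lambda^{-L}$ of the planted law.

Fix $c$ and the keys $s_1,\dots,s_{c-1}$. In cycle $c$ put
$$y':=y-\tfrac Q2\lambda(P_{c-1}(r))\pmod Q.$$
Under $\mathbb P^{(c)}$ and $\mathbb P^{(c-1)}$, the path is the same explicit function of $(Z,y')$ and of auxiliary variables independent of $(Z,y')$. This function does not involve $s_c$. We have $y'\equiv\Sigma+e$ under $\mathbb P^{(c)}$. Under $\mathbb P^{(c-1)}$, the variable $y'$ is uniform and independent of $Z$.

**Proof of Theorem 3.3.**

*Step 1: parameters.* Take $D=Q=2$, $e=0$ and $w_i=1$. Let the $x_i=(x_i^1,x_i^2)$ be independent and uniform. Let $k$ be the largest integer with $2^{41}k^{20}\le J$. Then $q<2^{10}k^5$, so $H=J/2$ is permitted.

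For $m\ge64k^6$, take $L=2km/\gamma=64k^6m\le m^2$. Then $\Lambda^{-L}\le2^{-km}$ and $p=q^{16m}$. Also $N=O(k^7mJ)\le J^2\log_2p$ when $J$ is large. We keep $J$ fixed and let $m\to\infty$.

*Step 2: one query.* We use the orthogonality argument of [6]. Let $|h|\le1$, and condition on $s_1,\dots,s_{c-1}$. Averaging out the auxiliary variables gives
$$\mathbb E^{(c)}h-\mathbb E^{(c-1)}h=\mathbb E_Z\big[(-1)^\Sigma f(Z)\big],$$
where $|f|\le1$ and $f$ does not depend on $s_c$.

View $s_c$ as a binary $m\times m$ matrix. Then $\Sigma\equiv\langle s_c,T(Z)\rangle\pmod 2$, where $T(Z):=\sum_ix_i^1\otimes x_i^2$. For an independent copy $Z'$ of $Z$,
$$\mathbb E_{s_c}\big(\mathbb E_Z[(-1)^\Sigma f]\big)^2\le\mathbb P\big(T(Z)=T(Z')\big)=\mathbb E_{s_c}\big(\mathbb E_x(-1)^{s_c(x)}\big)^{2k}=\mathbb E_{s_c}2^{-2k\operatorname{rank}s_c}.$$
At most $2^{2mb}$ binary matrices have rank at most $b$. Splitting at rank $m/4$ bounds the last expression by $2^{-m^2/2}+2^{-km/2}\le2^{1-km/2}$. Summing over $c$ and restoring the final announcement gives
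$$\mathbb E_{\rm keys}\big|\mathbb E^{\rm planted}h-\mathbb E^{(0)}h\big|\le4m^22^{-km/4}.\tag{A.10}$$

*Step 3: the lower bound.* Let $\mathsf T\le2^{km/9}$, and answer each query by its null expectation. The queries and the output are then independent of the keys. By (A.10) and Markov's inequality, all answers are also valid for the planted model, except with probability at most $4m^2\mathsf T^22^{-km/4}=o(1)$.

For the value task, correctness on the null model forces an output of at most $1/10$ with probability at least $2/3$. Such an output is wrong for the planted model.

For the strategy task, the returned strategy has reward at most $0$ in the null model. Apply (A.10) to its total payoff divided by $4N$. With probability $1-o(1)$, its reward in the planted model is below $1/10<v-1/10$.

In either task the solver fails for some keys. Hence, for large $J$ and $m$,
$$\mathsf T>2^{km/9}=p^{k/(144\log_2q)}\ge p^{J^{1/21}}.$$

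*Step 4: the upper bound.* Put $\tau=1/\mathsf T$. Going backward in time, regress
$$T_n^j:=F_n^j+\max_{j'}(\widetilde C_{n+1}^{j'}-l_{jj'}),\qquad \widetilde C_N:=0,$$
on the convex set $\mathcal K_n:=\{\theta\cdot\phi_n:\|\theta\|_\infty\le10\}$. We have $|T_n^j|\le14p$. Querying $\mathbb E\phi_n\phi_n^\top$ and $\mathbb E\phi_nT_n^j$ determines the squared loss on $\mathcal K_n$, up to a constant, within $380p^2\tau$. So the fitted $\widetilde C_n^j$ is within $28p\sqrt\tau$, in $L^2$, of the projection of $\mathbb E_nT_n^j$ onto $\mathcal K_n$.

This projection is nonexpansive and fixes $C_n^j$. Hence $\epsilon_n:=\max_j\|\widetilde C_n^j-C_n^j\|_{L^2}$ satisfies
$$\epsilon_n\le\sqrt J\,\epsilon_{n+1}+28p\sqrt\tau,\qquad\epsilon_N=0 .$$
Return the greedy strategy, and estimate $\mathbb E\max_j(\widetilde C_0^j-l_{i_0j})$ by one more query. By (2.2), both tasks are solved with $\mathsf T=O(N^4J^{N+2}p^2)$. Since $J^N\le p^{J^2\log_2J}$, this is at most $p^{J^3}$ for large $J$ and $p$. ∎

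**Proof of Theorem 3.4.**

*Step 1: parameters.* Take $m=2$, $k=\kappa\log_2Q$, $L=2\kappa/\gamma$, $D=\lceil\log_2L\rceil$ and $H=q^4+1$. Then $k\le2^D$ and $\Lambda^{-L}\le2^{-\kappa}$. Proposition 3.2 gives the stated bounds on $N$, $J$ and $p$.

Let $e\sim\chi$ and $x_i=\pi_i$. For a uniform $\mathbf a\in\mathbb Z_Q^\kappa$, let the weights $w_i$ be the $k$ residues $2^\iota\mathbf a_j\bmod Q$, with $j\le\kappa$ and $0\le\iota<\log_2Q$. Read the corresponding bits $s_c(\pi_i)$ as the binary digits of a vector $\mathbf s_c\in\mathbb Z_Q^\kappa$. This vector is uniform, and $\Sigma\equiv\langle\mathbf a,\mathbf s_c\rangle\pmod Q$.

*Step 2: a test.* Run the solver, stopping it and any returned strategy after $\mathsf T$ steps. For the value task, accept if the output exceeds $1/8$. For the strategy task, estimate the reward on $O(N^2)$ fresh paths, within $1/50$ with probability $0.99$, and accept if the estimate exceeds $0.075$.

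By Proposition 3.2, the test accepts every planted model with probability at least $0.65$, and the null model with probability at most $0.35$. It uses at most $\mathsf T+O(N^2)$ paths. Removing the final announcement therefore changes its acceptance probability by $o(1)$. For large $\kappa$, it distinguishes $\mathbb P^{(L)}$ from $\mathbb P^{(0)}$ with advantage at least $1/4$.

*Step 3: the reduction.* Choose $c$ uniformly in $\{1,\dots,L\}$ and draw $s_1,\dots,s_{c-1}$. Build each path from one given sample $(\mathbf a,y')$, used in cycle $c$, and simulate everything else. LWE samples produce independent paths with law $\mathbb P^{(c)}$. Uniform samples produce paths with law $\mathbb P^{(c-1)}$. All payoffs are rationals of polynomial length, and each path takes time $\operatorname{poly}(p)$ to generate. Telescoping over $c$ shows that the test has LWE advantage at least $1/(4L)$. ∎

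### A.3. Proof of results in Section 4

**Proof of Lemma 4.1.** The first two inequalities follow by backward induction and Jensen's inequality. For the others, use that the maximum is $1$-Lipschitz and that
$$W_n^j-C_n^j=(U_{n+1}^j-Y_{n+1}^j)-(\xi_n^j-\bar\xi_n^j).\tag{A.11}$$
∎

**Proof of Theorem 4.2.** Each $W_n^j$ is a maximum of affine functions of $\xi$, so $\mathcal L$ is convex. Since $c+2(w-c)_+=w+|w-c|$, and $W=C$ when $\xi=\bar\xi$, we have
$$\mathcal E=\sum_{n,j}\mathcal E_n^j,\qquad \mathcal E_n^j:=\mathbb E[W_n^j-C_n^j]+\mathbb E|W_n^j-\widetilde C_n^j| .$$
Both terms of $\mathcal E_n^j$ are nonnegative. As $\widetilde C$ is adapted and $\mathbb E_nW_n^j\ge C_n^j$,
$$\mathbb E|\widetilde C_n^j-C_n^j|\le\mathbb E|\widetilde C_n^j-\mathbb E_nW_n^j|+\mathbb E[\mathbb E_nW_n^j-C_n^j]\le\mathcal E_n^j .$$
It follows that $\mathbb E|W_n^j-C_n^j|\le2\mathcal E_n^j$. Summing gives $\|\widetilde C-C\|\le\mathcal E$ and $\|W-C\|\le2\mathcal E$. By (A.11) and Lemma 4.1, $\|\xi-\bar\xi\|\le2\|W-C\|\le4\mathcal E$.

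Conversely,
$$\mathcal E_n^j\le2\,\mathbb E|W_n^j-C_n^j|+\mathbb E|\widetilde C_n^j-C_n^j|,$$
and $\mathbb E|W_n^j-C_n^j|\le\|\xi-\bar\xi\|$ by Lemma 4.1. Summing gives the upper bound on $\mathcal E$.

Finally, $0\le\mathbb EU_0^{i_0}-v\le\|W-C\|\le2\mathcal E$. Together with (2.2), this gives the last assertion. ∎

**Proof of Theorem 4.3.** We use the following bound [23]. Let a convex function be minimized over a closed convex set that lies within distance $\varrho$ of the starting point. Suppose that its unbiased stochastic subgradients have second moment at most $\sigma^2$. Then $M$ projected steps of size $\varrho/(\sigma\sqrt M)$, followed by averaging, give an expected excess of at most $\varrho\sigma/\sqrt M$.

Starting from zero, we may take $\varrho^2=2NJpB^2$. The pathwise subgradient of $\mathcal L$ in $\theta_n^j$ is $\pm\phi_n$. Each affine piece of a variable $W_{n'}^{j'}$ contains at most one increment per date. So the subgradients in $\vartheta_n^j$, $j\in\mathcal J$, are multiples of $\psi_n$ whose absolute coefficients sum to at most $2NJ$. We may therefore take $\sigma^2=5N^3J^2pB^2$, and then $\varrho\sigma/\sqrt M\le\Delta$. The same bounds hold for $\mathbb EU_0^{i_0}$. A subgradient is computed by one backward and one forward pass through (4.1).

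By Lemma 4.1, the minimum of $\mathbb EU_0^{i_0}-v$ over the family is at most $\epsilon_\xi$. By Theorem 4.2, the minimum of $\mathcal E$ is at most $J\epsilon_C+2NJ\epsilon_\xi$. ∎

**Proof of Corollary 4.4.** Put $\Psi_n:=(F_n,\phi_{n+1})\in\mathbb R^{J+p}$. We apply Theorem 4.3 in dimension $J+p$ with $B=10$, so that $\epsilon_C=0$.

In case (i), take $\psi_n=\Psi_n-\mathbb E_n\Psi_n$. Definition 2.1(ii) gives $\epsilon_\xi=0$.

In case (ii), subtract from $\Psi_n$ the average of $M'$ conditionally independent copies, and add these copies to $\mathcal F_{n+1}$. This leaves $Y$ and $C$ unchanged, and the result is a martingale increment. Since $|F_n^j+Y_{n+1}^j|\le3N$, we have $\epsilon_\xi\le3N^2J/\sqrt{M'}$.

For polynomial $M$ and $M'$, Theorem 4.3(ii) and Markov's inequality give $4\mathcal E\le1/20$ with probability at least $0.9$. By Theorem 4.2, the greedy strategy then solves the strategy task. Its average payoff on $O(N^2)$ fresh paths solves the value task. ∎
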